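# Tight Logarithmic Regret for Online DR-Submodular Optimization with a Strongly Concave Regularizer and No Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In regularized online optimization, a learner collects monotone DR-submodular rewards and is also paid a concave function of its average action. Zuo, Wang and Tang move this regularizer into each round by Jensen's inequality and obtain $O(\sqrt T)$ approximate regret. We determine how far one can go beyond that reduction when the regularizer is $\lambda$-strongly concave and Lipschitz, and there is no budget. We study exact regret against an oblivious adversary, for randomized learners with unrestricted computation and rewards with partial derivatives in $[0,1]$.

Although the rewards are not concave, the regret is $O(\log T)$. For a quadratic regularizer on a sufficiently large domain of dimension $n\ge2$, we prove matching lower bounds. The minimax regret is $\Theta(n^2\lambda^{-1}\ln(T/n))$ for all $T\ge 2n$. Under any fixed smoothness bound on the rewards, it is $(1+o(1))\,n\ln T/(16\lambda)$. In contrast, the problem produced by Jensen's inequality has regret $\Omega(\sqrt T)$, even for $O(\lambda)$-smooth rewards.

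## 1 INTRODUCTION

Many online decisions are judged both by their immediate rewards and by their overall mix. A recommender, for instance, wants each user to be satisfied, and it also wants its items to receive balanced exposure over time. Zuo et al. [2023] model this by the objective

$$\sum_{t=1}^T f_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^T x_t\Big),$$

where the rewards $f_t$ are monotone DR-submodular and the regularizer $r$ is known. For concave $r$, they replace the last term by the smaller quantity $\sum_t r(x_t)$ and solve the resulting *per-round problem*. Without a budget, this gives $O(\sqrt T)$ regret with a factor $1-1/e$ on the rewards.

Removing the factor $1-1/e$ is a matter of computation. Algorithms for online non-convex learning give $O(\sqrt T)$ exact regret for the per-round problem [Suggala and Netrapalli, 2020]. Improving the rate looks harder. Curvature of $r$ would normally give logarithmic regret, but a DR-submodular reward can be convex in directions of mixed sign, and there it can cancel the curvature of $r$.

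We show that this cancellation is an artifact of the reduction. In the original problem, a learner that randomizes collects the reward of its random action, but it pays the regularizer essentially at the mean of that action. The difference is proportional to the variance of the action, and no reward function can cancel it.

Our results assume that there is no budget, that the adversary is oblivious, that $r$ is $\lambda$-strongly concave and Lipschitz, and that the rewards have partial derivatives in $[0,1]$. The lower bounds use a quadratic regularizer on a domain containing a specified cube (Assumption 2). The contributions are as follows.

- We give an algorithm with exact regret $O(\log T)$. We prove that the minimax regret is $\Theta(n^2\lambda^{-1}\ln(T/n))$ for $n\ge2$ and $T\ge2n$. The lower bound embeds an error-correcting code in DR-submodular functions at every scale.
- For $L$-smooth rewards, with any fixed $L$, we find the leading constant: the minimax regret is $(1+o(1))\,n\ln T/(16\lambda)$. Smooth DR-submodular rewards are thus asymptotically no harder than linear ones.
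- We measure the loss in Jensen's reduction. For linear rewards, it asymptotically doubles the regret. For $O(\lambda)$-smooth DR-submodular rewards and $n\ge2$, it raises the regret from $\Theta(\log T)$ to $\Omega(\sqrt T)$.

These results are information-theoretic. Our explicit algorithm is polynomial in $T$ only for fixed $n$, and the strategy with the sharp constant is obtained from the minimax theorem. All proofs follow the references.

## 2 RELATED WORK

**Online submodular maximization.** Chen et al. [2018] and Zhang et al. [2022] obtain $O(\sqrt T)$ regret at ratio $1-1/e$. The latter method replaces each reward by a linear surrogate, an approach generalized by Pedramfar and Aggarwal [2024]. Such surrogates let one exploit a strongly concave regularizer by standard methods, but only at the approximate ratio. Sadeghi et al. [2021] obtain logarithmic approximate regret from curvature of the rewards. We need no curvature of the rewards, and our ratio is one.

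**Online non-convex learning.** For Lipschitz rewards, exact regret of order $\sqrt T$ is attained by exponential weights, up to a logarithm [Krichene et al., 2015], and by following the perturbed leader [Suggala and Netrapalli, 2020]. Combined with the reduction of Zuo et al. [2023], this is the best previous exact-regret bound that we know for our problem.

**Regularized optimization.** With concave rewards and a strongly concave per-round regularizer, logarithmic regret is classical [Hazan et al., 2007, Duchi et al., 2010]. The optimal constant for quadratic games is due to Takimoto and Warmuth [2000] and Abernethy et al. [2008]. Theorem 4(i) is a version of their result, included for comparison. Concave functions of averages are studied by Agrawal and Devanur [2015] and Balseiro et al. [2021], in models where each request is seen before the decision.

**Techniques.** Cancelling the variance term of exponential weights against curvature is the usual source of fast rates for exp-concave losses [Hazan et al., 2007]. Our sharp upper bound uses minimax duality and the information analysis of posterior sampling [Russo and Van Roy, 2016, Bubeck et al., 2015]. Hiding many independent bits in a submodular function goes back to Balcan and Harvey [2011]. Restoring submodularity by a concave function of the total mass is a device of Vondrák [2013].

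## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. A differentiable function $f$ is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$, coordinatewise. A $C^2$ function on $\mathbb R^n$ has this property if all its second partial derivatives are nonpositive. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A function $r$ is *$\lambda$-strongly concave* if $r+\frac\lambda2\|\cdot\|^2$ is concave.

We use three standard facts.

**(F1)** A subset of a ball of radius $D$ in $\mathbb R^n$ contains an $\epsilon$-net of itself with at most $(1+2D/\epsilon)^n$ points.

**(F2)** A sum $S_\ell$ of $\ell$ independent uniform signs satisfies $\mathbb E|S_\ell|\ge\sqrt\ell/2$. This follows from Hölder's inequality and $\mathbb ES_\ell^4\le3\ell^2$.

**(F3)** Distributions $p,p'$ on a finite set satisfy $\sum_y\big(\sqrt{p'(y)}-\sqrt{p(y)}\big)^2\le \mathrm{KL}(p'\|p)$.

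## 4 PROBLEM FORMULATION

The adversary fixes $f_1,\dots,f_T$ in advance. In round $t$ the learner, who knows $T$ and $r$, chooses $x_t\in\mathcal P$, possibly at random, and then observes $f_t$. With $\bar x=\frac1T\sum_tx_t$, its payoff is

$$\sum_{t=1}^Tf_t(x_t)+T\,r(\bar x).\tag{1}$$

In the per-round problem, the payoff is instead

$$\sum_{t=1}^T\big(f_t(x_t)+r(x_t)\big).\tag{2}$$

A fixed action has the same payoff in both problems. The *regret* is the payoff of the best fixed action minus the learner's expected payoff.

For (1), this is the $(1,1)$-regret of Zuo et al. [2023] with $\rho=1$, and it is an upper bound on their $(1-1/e,1)$-regret. We omit the budget because adversarial long-term constraints rule out sublinear exact regret in general [Mannor et al., 2009].

**Assumption 1.**

1. $\mathcal P\subset\mathbb R^n_+$ is compact and convex, and contains $0$.
2. Each $f_t$ is DR-submodular, with $f_t(0)=0$ and $\nabla f_t\in[0,1]^n$.
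3. $r$ is $\lambda$-strongly concave and Lipschitz on $\mathcal P$.

Assumption 1 holds in all lemmas and theorems. Let $\mathcal F$ be the class of rewards in item 2, and let $\mathcal F_L$ consist of its $L$-smooth members. Thus $\mathcal F_0$ is the class of linear rewards. For a class $\mathcal G$, we write $\mathcal R^{\rm avg}_T(\mathcal G)$ and $\mathcal R^{\rm rnd}_T(\mathcal G)$ for the minimax regrets of (1) and (2).

The lower bounds concern the squared distance to a target mix $\mu$.

**Assumption 2.** We have $r(x)=\frac\lambda2(\|\mu\|^2-\|x-\mu\|^2)$, and $\mathcal P$ contains the cube $\mu+[\frac1{4\lambda},\frac3{4\lambda}]^n$.

For example, the cube condition holds when $\mathcal P=[0,1]^n$, $\mu\in[0,\frac12]^n$ and $\lambda\ge2$.

**Centering.** Put

$$g_t=f_t-\tfrac12\langle\mathbf 1,\cdot\rangle,\qquad q=r+\tfrac12\langle\mathbf 1,\cdot\rangle,\qquad \sigma=\tfrac{\sqrt n}{2}.$$

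Replacing $(f_t,r)$ by $(g_t,q)$ changes neither payoff, and $\|\nabla g_t\|\le\sigma$. Let $x^\circ$ maximize $q$ on $\mathcal P$. Comparing a best fixed action $x^*$ with $x^\circ$ gives $\frac\lambda2\|x^*-x^\circ\|^2\le\sigma\|x^*-x^\circ\|$. Hence $x^*$ belongs to

$$Q=\{x\in\mathcal P:\|x-x^\circ\|\le D\},\qquad D=\frac{2\sigma}{\lambda}=\frac{\sqrt n}{\lambda}.$$

Let $M$ be the Lipschitz constant of $q$ on $Q$.

Under Assumption 2, we have $x^\circ=\mu+\mathbf 1/(2\lambda)$ and $M\le\sqrt n$. In the coordinates $u=x-x^\circ$, the domain contains $[-\frac1{4\lambda},\frac1{4\lambda}]^n$, and $q=-\frac\lambda2\|u\|^2$ up to a constant. Every DR-submodular function on $\mathbb R^n$ with partial derivatives in $[-\frac12,\frac12]$ is, up to a constant, a centered reward. We call such a function *admissible*.

## 5 MAIN RESULTS

We first treat the whole class $\mathcal F$, then smooth rewards, and finally the per-round problem.

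### 5.1 GENERAL REWARDS

Three examples indicate the scope of the results.

**Example 1.** (Strongly concave regularizers) Assumption 1 covers the proportional fairness regularizer $\sum_i\ln(1+x_i)$. It also covers the influence regularizer of Zuo et al. [2023], written as $\sum_j(1-e^{-\langle a_j,x\rangle})$, whenever the vectors $a_j$ span $\mathbb R^n$.

**Example 2.** (Two similar items) Let $\mathcal P=\{x\ge0:x_1+x_2\le1\}$, and let $\varepsilon_t$ be independent uniform signs with sum $S_T$. Take

$$f_t(x)=\tfrac34(x_1+x_2)-\tfrac12x_1x_2+\tfrac{\varepsilon_t}4(x_1-x_2),\qquad r(x)=\tfrac12(x_1+x_2)-\tfrac14\|x\|^2 .$$

With $s=x_1+x_2$, we have $\mathbb Ef_t+r=(5s-s^2)/4\le1$. In (2), the learner therefore earns at most $T$ in expectation, while the best fixed action earns $T+|S_T|/4$. In (1), alternating between the two items earns $9T/8$ in expectation for even $T$. The non-concavity that makes (2) hard helps the learner in (1).

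**Example 3.** (Some curvature is necessary) Let $n\ge3$, $\mathcal P=\{x\ge0:\sum_ix_i\le1\}$ and $r(x)=\frac34\min_ix_i$. Take $f_t(x)=\frac34(x_1+x_2)+\frac{\varepsilon_t}4(x_1-x_2)$. Since $\min_i\bar x_i\le\bar x_3$, the learner's expected payoff in (1) is at most $3T/4$. The best fixed action earns at least $3T/4+|S_T|/4$, so the regret is at least $\sqrt T/8$.

The next lemma quantifies the benefit of spreading the actions.

**Lemma 1** *Let $x_1,\dots,x_T\in Q$ be independent, with total variance $V=\sum_t\mathbb E\|x_t-\mathbb Ex_t\|^2$. Then*

$$T\,\mathbb Eq(\bar x)\ge\sum_t\mathbb Eq(x_t)+\frac\lambda2V-M\sqrt V .$$

The surplus $\lambda V/2$ pays for running exponential weights at a constant learning rate.

**Algorithm 1** Sampled Exponential Weights

> **Input:** $T$, $\lambda$, $q$.
>
> **Initialization:** Set $\eta=\lambda/n$. Choose an $(nD/T)$-net $\mathcal N\subset Q$ with $|\mathcal N|\le(1+2T/n)^n$.
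>
> **For** $t=1,\dots,T$:
>
> 1. Set $p_t(x)\propto\exp\big(\eta\sum_{s<t}g_s(x)+\eta\,t\,q(x)\big)$ for $x\in\mathcal N$.
> 2. Play an independent sample $x_t\sim p_t$, and observe $g_t$.

**Theorem 1** *The regret of Algorithm 1 in problem (1) is at most*

$$\frac1\lambda\Big(n^2\ln\Big(1+\frac{2T}n\Big)+\frac{n^2}2+n^{3/2}M+M^2\Big).$$

The proof uses only the bound on the gradients, so one might hope to gain from DR-submodularity. We show that at most a constant factor can be gained. The first tool says that an adversary who steers the linear part of the reward can limit the learner's surplus to a multiple of the variance of the comparator.

**Lemma 2** *Suppose Assumption 2 holds, and use the coordinates $u$. On a finite probability space with filtration $(\mathcal H_t)$, let $X$ be an $\mathcal H_T$-measurable point of $[-\frac1{4\lambda},\frac1{4\lambda}]^n$, and put $m_t=\mathbb E[X\mid\mathcal H_{t-1}]$. Let $h_t$ be $\mathcal H_t$-measurable functions with $\mathbb E[h_t(u)\mid\mathcal H_{t-1}]\le0$ for every $u$. Against the rewards*

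$$g_t(u)=\lambda\langle m_t,u\rangle+h_t(u),$$

*every learner has expected regret at least*

$$\sum_{t=1}^T\mathbb E\big[h_t(X)-\kappa\|X-m_t\|^2\big],$$

*where $\kappa=\lambda$ in problem (1) and $\kappa=\lambda/2$ in problem (2).*

The second tool extends a DR-submodular function beyond a cube. Fix a smooth, odd, nondecreasing function $\chi$ that is concave on $[0,\infty)$, is the identity on $[-0.95,0.95]$, and is constant on $[1,\infty)$. Then $|\chi(s)|\le\min\{1,|s|\}$. We apply $\chi$ to vectors coordinatewise.

**Lemma 3** *Let $H$ be $C^2$ on $[-1,1]^n$, with all second partial derivatives nonpositive and with $|\partial_iH|\le A$. Then*

$$\widetilde H(z)=H(\chi(z))-A\sum_i\big(|z_i|-|\chi(z_i)|\big)$$

*is DR-submodular on $\mathbb R^n$ and satisfies $|\partial_i\widetilde H|\le A$. Moreover, $\widetilde H\le H\circ\chi$ everywhere, and $\widetilde H=H$ on $[-0.95,0.95]^n$.*

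**Theorem 2** *There are absolute constants $c,C>0$ such that, under Assumption 2, for all $n\ge2$ and $T\ge2n$,*

$$c\,\frac{n^2}\lambda\ln\frac Tn\;\le\;\mathcal R^{\rm avg}_T(\mathcal F)\;\le\;C\,\frac{n^2}\lambda\ln\frac Tn .$$

The lower bound has three steps. First, we place disjoint bumps near $2^{\Omega(n)}$ corners of a cube, and make their sum DR-submodular for every choice of signs. Second, the adversary randomizes the signs and then moves to a smaller cube inside the luckiest bump. Finally, Lemma 2 shows that each of the $\Omega(\ln(T/n))$ scales costs the learner $\Omega(n^2/\lambda)$.

### 5.2 SMOOTH REWARDS

The bumps in Theorem 2 become sharper at finer scales. A fixed smoothness bound excludes them, and the coefficient of $\ln T$ drops by a factor of order $n$.

**Theorem 3** *Fix $n$, $\mathcal P$, $r$ and $L\ge0$. As $T\to\infty$,*

$$\mathcal R^{\rm avg}_T(\mathcal F_L)\le\frac{n}{16\lambda}\ln T+O\big(\sqrt{\ln T\,\ln\ln T}\big).$$

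*Under Assumption 2, the leading term is optimal:*

$$\mathcal R^{\rm avg}_T(\mathcal F_L)=(1+o(1))\frac n{16\lambda}\ln T .$$

Here $L$ may be much larger than $\lambda$, so $f_t+r$ need not be concave at any scale.

For the upper bound, we pass to a prior on reward sequences and sample each action from the posterior of the best fixed action. The posterior means form a martingale. This makes the surplus in the early rounds nearly twice the one in Lemma 1, and matches the coefficient $\kappa=\lambda$ in Lemma 2. An entropy estimate at two resolutions then shows that the nonlinear part of the rewards contributes only a lower-order term.

### 5.3 THE PER-ROUND PROBLEM

**Theorem 4** *Suppose Assumption 2 holds.*

*(i) For fixed $n$, $\mathcal P$ and $r$, as $T\to\infty$,*

$$\mathcal R^{\rm rnd}_T(\mathcal F_0)=(1+o(1))\frac n{8\lambda}\ln T.$$

*(ii) There is an absolute constant $L_0$ such that, for all $n\ge2$, $L\ge L_0\lambda$ and $T\ge1$,*

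$$\mathcal R^{\rm rnd}_T(\mathcal F_L)\ge\frac{n\sqrt T}{60\lambda}.$$

In the setting of (ii), any exact-regret guarantee for (1) that is inherited from a guarantee for (2) is therefore $\Omega(\sqrt T)$, whatever algorithm is used. By Theorem 3, the true minimax regret for the same class is logarithmic.

## 6 CONCLUSION

Without a budget, a strongly concave Lipschitz regularizer on the average action permits logarithmic exact regret for DR-submodular rewards. For quadratic regularizers satisfying Assumption 2, we found the optimal order in general and the optimal constant for smooth rewards. The per-round problem does not share these rates. An explicit strategy attaining the constant of Theorem 3 remains to be found.

## A PROOFS OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** Let $m_t=\mathbb Ex_t$ and $\bar m=\frac1T\sum_tm_t$. By independence, $\mathbb E\|\sum_t(x_t-m_t)\|^2=V$. Hence $T\,\mathbb Eq(\bar x)\ge Tq(\bar m)-M\sqrt V$. Concavity gives $Tq(\bar m)\ge\sum_tq(m_t)$. Strong concavity gives $q(m_t)\ge\mathbb Eq(x_t)+\frac\lambda2\mathbb E\|x_t-m_t\|^2$. ∎

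**Proof of Theorem 1.** The adversary is oblivious, so the $p_t$ are deterministic and the $x_t$ are independent. Let $m_t$ be the mean of $p_t$, and put $v_t=\mathbb E\|x_t-m_t\|^2$ and $V=\sum_tv_t$. Define

$$Z_t=\sum_{x\in\mathcal N}\exp\Big(\eta\sum_{s\le t}\big(g_s(x)+q(x)\big)\Big),\qquad\text{so that}\qquad\frac{Z_t}{Z_{t-1}}=\frac{\mathbb Ee^{\eta g_t(x_t)}}{\mathbb Ee^{-\eta q(x_t)}} .$$

On $Q$, the function $\eta g_t$ varies by at most $2\eta\sigma D=1$. Also,

$$\mathrm{Var}\,g_t(x_t)\le\mathbb E\big(g_t(x_t)-g_t(m_t)\big)^2\le\sigma^2v_t.$$

In the numerator, center the exponent and use $e^s\le1+s+s^2$ for $|s|\le1$. In the denominator, use Jensen's inequality. This gives

$$\ln\frac{Z_t}{Z_{t-1}}\le\eta\,\mathbb E\big[g_t(x_t)+q(x_t)\big]+\eta^2\sigma^2v_t .$$

We sum over $t$. Since $Z_0=|\mathcal N|$ and $\eta\sigma^2=\lambda/4$,

$$\max_{x\in\mathcal N}\sum_t(g_t+q)(x)\le\frac{\ln|\mathcal N|}\eta+\sum_t\mathbb E(g_t+q)(x_t)+\frac\lambda4V .$$

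By Lemma 1, the regret against the best point of $\mathcal N$ is at most

$$\frac{\ln|\mathcal N|}\eta-\frac\lambda4V+M\sqrt V\le\frac{n^2}\lambda\ln\Big(1+\frac{2T}n\Big)+\frac{M^2}\lambda .$$

Rounding $x^*\in Q$ to $\mathcal N$ costs at most $nD(\sigma+M)=(n^2/2+n^{3/2}M)/\lambda$. ∎

## B PROOFS OF LEMMAS 2 AND 3

**Proof of Lemma 2.** The action $u_t$ is determined by $\mathcal H_{t-1}$ and the learner's independent coins. Therefore

$$\mathbb Eg_t(u_t)\le\lambda\,\mathbb E\langle m_t,u_t\rangle=\lambda\,\mathbb E\langle X,u_t\rangle .$$

In (1), the learner's expected payoff is thus at most

$$\lambda T\,\mathbb E\Big[\langle X,\bar u\rangle-\frac12\|\bar u\|^2\Big]\le\frac{\lambda T}2\mathbb E\|X\|^2 .$$

In (2), it is at most

$$\lambda\sum_t\mathbb E\Big[\langle m_t,u_t\rangle-\frac12\|u_t\|^2\Big]\le\frac\lambda2\sum_t\mathbb E\|m_t\|^2 .$$

The best fixed action earns at least as much as $X$, whose expected payoff is

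$$\sum_t\mathbb E\big[h_t(X)+\lambda\|m_t\|^2\big]-\frac{\lambda T}2\mathbb E\|X\|^2 .$$

Subtract, and use $\mathbb E\|X\|^2-\mathbb E\|m_t\|^2=\mathbb E\|X-m_t\|^2$. ∎

**Proof of Lemma 3.** The function $|s|-|\chi(s)|$ is nonnegative and vanishes on $[-0.95,0.95]$, which proves the last sentence of the lemma. This function is smooth, with first derivative $\mathrm{sign}(s)(1-\chi'(s))$ and second derivative $|\chi''(s)|$. Since $0\le\chi'\le1$,

$$|\partial_i\widetilde H|\le A\chi'(z_i)+A(1-\chi'(z_i))=A .$$

For $i\ne j$, we have $\partial_{ij}\widetilde H=(\partial_{ij}H)\chi'(z_i)\chi'(z_j)\le0$. Finally,

$$\partial_{ii}\widetilde H=(\partial_{ii}H)\chi'(z_i)^2+(\partial_iH)\chi''(z_i)-A|\chi''(z_i)|\le0 .\qquad∎$$

## C PROOF OF THEOREM 2

The upper bound is Theorem 1 with $M\le\sqrt n$. For the lower bound, we may assume that $n$ is even. Otherwise we use only the first $n-1$ coordinates and lose a constant factor.

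**Step 1: the reward functions.** Greedily choose vectors in $\{\pm1\}^{n/2}$ at pairwise Hamming distance at least $n/8$. By Hoeffding's inequality, each choice excludes at most an $e^{-n/16}$ fraction of all vectors. We therefore obtain at least $\max\{2,2^{n/12}\}$ vectors. Replace each vector $v'$ by $(v',-v')$ and keep $2^d$ of them, where

$$d=\max\{1,\lfloor n/12\rfloor\}\in[n/24,\,n].$$

This gives a code $\mathcal C\subset\{\pm1\}^n$. Each codeword has coordinate sum zero, and distinct codewords differ in at least $n/4$ places. Hence

$$\langle v,y\rangle+\langle w,y\rangle\le\tfrac32n\qquad\text{for distinct }v,w\in\mathcal C\text{ and }y\in[-1,1]^n.\tag{3}$$

Fix a bijection $\omega:\mathcal C\to\{\pm1\}^d$. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.85,\infty)$. Let $K\ge1$ be an absolute constant bounding $|\psi'|$ and $|\psi''|$. For $j\le d$ and $\varepsilon=\pm1$, define on $[-1,1]^n$

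$$H_{j,\varepsilon}(y)=\varepsilon n\sum_{v\in\mathcal C}\omega_j(v)\,\psi\Big(\frac{\langle v,y\rangle}n\Big)-\frac K{2n}\Big(\sum_iy_i\Big)^2 .$$

By (3), at most one argument of $\psi$ exceeds $3/4$ at any point. The first term thus has first partial derivatives of size at most $K$, and second partial derivatives of size at most $K/n$. The second term has first partial derivatives of size at most $K$, and all its second partial derivatives equal $-K/n$.

Lemma 3 therefore applies with $A=2K$. Since $H_{j,1}+H_{j,-1}\le0$, it also gives

$$\widetilde H_{j,1}+\widetilde H_{j,-1}\le0\quad\text{on }\mathbb R^n.\tag{4}$$

**Step 2: the adversary.** Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs, generating $(\mathcal H_t)$. Set

$$\gamma=\frac1{32K},\qquad a_k=\frac\gamma\lambda\,20^{-k},\qquad\ell_k=400^k,\qquad k_1=\Big\lfloor\log_{400}\frac T{2n}\Big\rfloor .$$

There are phases $k=0,\dots,k_1$. Phase $k$ consists of $d$ blocks of $\ell_k$ rounds, so the phases take at most $2n\cdot400^{k_1}\le T$ rounds in total.

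Phase $k$ has a center $c_k$ that is determined before it starts, with $c_0=0$. In round $t$ of its $j$-th block, let

$$h_t(u)=\frac{a_k}{8K}\,\widetilde H_{j,\varepsilon_t}\Big(\frac{u-c_k}{a_k}\Big).$$

Let $S_{k,j}$ be the sum of the signs in this block. At the end of the phase, let $w_k$ be the codeword with $\omega_j(w_k)=\mathrm{sign}(S_{k,j})$ for every $j$, where $\mathrm{sign}(0)=1$. Put

$$c_{k+1}=c_k+0.9\,a_kw_k .$$

Finally, let $X=c_{k_1+1}$, and let $h_t=0$ after the last phase.

We have $\|X\|_\infty\le a_0\le1/(4\lambda)$, so $\|\lambda m_t\|_\infty\le1/4$. Also $|\partial_ih_t|\le1/4$. The rewards of Lemma 2 are therefore admissible. Its condition on $\mathbb E[h_t\mid\mathcal H_{t-1}]$ follows from (4).

**Step 3: the regret.** Fix a phase $k$ and let $z=(X-c_k)/a_k$. Then

$$\|z-0.9w_k\|_\infty\le0.9/19<0.05,\qquad\sum_iz_i=0 .$$

Thus $z\in[-0.95,0.95]^n$ and $\langle w_k,z\rangle/n\ge0.85$. In block $j$, it follows that

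$$h_t(X)=\frac{a_kn}{8K}\,\varepsilon_t\,\omega_j(w_k).$$

By (F2), the expected sum of these values over the block is

$$\frac{a_kn}{8K}\,\mathbb E|S_{k,j}|\ge\frac{a_kn\sqrt{\ell_k}}{16K}=\frac{2\gamma^2n}\lambda .$$

Throughout the phase, $c_k$ is $\mathcal H_{t-1}$-measurable. Hence $\mathbb E\|X-m_t\|^2\le\mathbb E\|X-c_k\|^2\le na_k^2$. The penalty in Lemma 2 is therefore at most $\lambda\ell_kna_k^2=\gamma^2n/\lambda$ per block. After the last phase, $m_t=X$ and there is no penalty.

The expected regret is thus at least

$$(k_1+1)\,d\,\frac{\gamma^2n}\lambda\ge\frac{\gamma^2}{24}\cdot\frac{n^2}\lambda\max\Big\{1,\log_{400}\frac T{2n}\Big\}\ge c\,\frac{n^2}\lambda\ln\frac Tn .$$

Some fixed sign sequence forces at least this much regret. ∎

## D PROOF OF THEOREM 3

### D.1 UPPER BOUND

The constants in $O(\cdot)$ may depend on $n,\lambda,L$ and $M$.

**Step 1: passing to a prior.** By the Arzelà–Ascoli theorem, $\mathcal F_L$ has a finite subset that is $1/T$-dense in the supremum norm on $\mathcal P$. The learner can replace each observed reward by an approximation from this subset, which changes the regret by at most $2$. We restrict the actions and the comparator to the net $\mathcal N$ of Algorithm 1, at a further cost of $O(1)$.

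Both players now have finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret under every known prior on reward sequences, uniformly in the prior.

Let $X$ be the best fixed action in $\mathcal N$, with ties broken by a fixed rule. Let $\mathcal H_t$ be generated by $g_1,\dots,g_t$. For $1\le t\le T+1$, let $p_t$ be the law of $X$ given $\mathcal H_{t-1}$, and let $m_t\in Q$ be its mean. Thus $m_{T+1}=X$. The learner draws $x_t\sim p_t$ with fresh coins. Put

$$b_t=\big(\mathbb E\|m_{t+1}-m_t\|^2\big)^{1/2},\qquad V=\sum_{t=1}^T\mathbb E\|X-m_t\|^2,\qquad W=\sum_{t=1}^Tt\Big(1-\frac t{2T}\Big)b_t^2 .$$

Orthogonality of martingale increments gives $V=\sum_ttb_t^2\le2W$.

**Step 2: the regularizer.** The average $\bar m=\frac1T\sum_{t\le T}m_t$ satisfies

$$\bar m=m_1+\sum_{t=1}^T\Big(1-\frac tT\Big)(m_{t+1}-m_t).$$

Consequently,

$$\mathbb E\|X\|^2-\mathbb E\|\bar m\|^2=\sum_t\Big(1-\Big(1-\frac tT\Big)^2\Big)b_t^2=\frac{2W}T .$$

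The function $q_0=q+\frac\lambda2\|\cdot\|^2$ is concave, so

$$\mathbb Eq_0(\bar m)\ge\frac1T\sum_t\mathbb Eq_0(m_t)\ge\mathbb Eq_0(X).$$

Given the reward sequence, the vectors $x_t-m_t$ are independent and centered. Hence $T^2\,\mathbb E\|\bar x-\bar m\|^2=V$. Together, these facts give

$$T\,\mathbb E\big[q(X)-q(\bar x)\big]\le-\lambda W+M\sqrt V.\tag{5}$$

**Step 3: an entropy estimate.** For a sequence $\phi=(\phi_t)$ of $\mathcal H_t$-measurable functions on $\mathcal N$, write

$$\Delta(\phi)=\sum_t\mathbb E\sum_{x\in\mathcal N}\phi_t(x)\big(p_{t+1}(x)-p_t(x)\big).$$

The regret on the rewards is $\sum_t\mathbb E[g_t(X)-g_t(x_t)]=\Delta(g)$.

Fix a partition of $\mathcal N$ into $J$ cells. Suppose that each $\phi_t$ is constant on each cell and that $|\phi_t(x)|\le A\|x-m_t\|$. We claim that

$$\Delta(\phi)\le2A\sqrt{V\ln J}.\tag{6}$$

Let $P_t$ be the law of the cell of $X$ given $\mathcal H_{t-1}$. By the Cauchy–Schwarz inequality, with $y$ ranging over cells,

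$$\Delta(\phi)^2\le\Big(\sum_t\mathbb E\sum_y\phi_t(y)^2\big(\sqrt{P_{t+1}(y)}+\sqrt{P_t(y)}\big)^2\Big)\Big(\sum_t\mathbb E\sum_y\big(\sqrt{P_{t+1}(y)}-\sqrt{P_t(y)}\big)^2\Big).$$

The first factor is at most

$$2A^2\sum_t\mathbb E\sum_x\|x-m_t\|^2\big(p_{t+1}(x)+p_t(x)\big)=4A^2V.$$

By (F3), the second factor is at most $\sum_t\mathbb E\,\mathrm{KL}(P_{t+1}\|P_t)$. Since $(P_t)$ is a martingale, each term equals the expected decrease in entropy from $P_t$ to $P_{t+1}$. The sum is at most $\ln J$, which proves (6).

**Step 4: the rewards.** Write

$$g_t(x)=g_t(m_t)+\langle\nabla g_t(m_t),x-m_t\rangle+e_t(x).$$

Then $e_t(m_t)=0$ and $\|\nabla e_t(x)\|\le L\|x-m_t\|$. The affine parts contribute to $\Delta(g)$ at most

$$\sigma\sum_tb_t\le\sigma\sqrt W\Big(\sum_{t=1}^T\Big(\frac1t+\frac1{2T-t}\Big)\Big)^{1/2}\le\sigma\sqrt{W(\ln T+2)}.\tag{7}$$

For the remainder, let $\delta=D/\sqrt{\ln T}$. By (F1), we can partition $\mathcal N$ into $J\le(1+4\sqrt{\ln T})^n$ cells of diameter at most $\delta$. In each cell, select a point nearest to $m_t$. Let $\pi_t(x)$ be the selected point of the cell of $x$, and split

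$$e_t=\phi_t+\phi_t',\qquad\phi_t=e_t\circ\pi_t .$$

We have $\|\pi_t(x)-m_t\|\le\|x-m_t\|\le2D$. The whole segment from $\pi_t(x)$ to $x$ lies within distance $\|x-m_t\|$ of $m_t$. Hence

$$|\phi_t(x)|\le\tfrac L2\|\pi_t(x)-m_t\|^2\le LD\|x-m_t\|,\qquad|\phi_t'(x)|\le L\delta\|x-m_t\| .$$

Apply (6) to $\phi$ with these cells, and to $\phi'$ with singleton cells. Since $\ln|\mathcal N|=O(\ln T)$,

$$\Delta(e)\le2L\sqrt V\big(D\sqrt{\ln J}+\delta\sqrt{\ln|\mathcal N|}\big)=O\big(\sqrt{V\ln\ln T}\big).\tag{8}$$

**Step 5: conclusion.** By (5), (7), (8) and $V\le2W$, the regret is at most

$$\sqrt W\Big(\sigma\sqrt{\ln T+2}+O(\sqrt{\ln\ln T})\Big)-\lambda W+O(1).$$

Maximizing over $W\ge0$ gives $\frac{\sigma^2}{4\lambda}\ln T+O(\sqrt{\ln T\ln\ln T})$. Since $\sigma^2=n/4$, this is the claimed bound.

### D.2 LOWER BOUND

We use linear rewards, which lie in every $\mathcal F_L$. The argument covers both values of $\kappa$ in Lemma 2.

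Fix $0<\delta\le1/(8\lambda)$, and put $s=\frac12-\lambda\delta$ and $b_t=s/(2\kappa t)$. Choose $t_0$, independent of $T$, such that $\sum_{t\ge t_0}b_t^2\le\lambda\delta^3$. In particular, $b_t\le\delta$ for $t\ge t_0$.

Let $\varepsilon_{t,i}$ be independent uniform signs, generating $(\mathcal H_t)$. Starting from $m_1=0$, let $I_{t,i}$ be the indicator that $t\ge t_0$ and $|m_{t,i}|\le\delta$. Define

$$m_{t+1,i}=m_{t,i}+b_tI_{t,i}\varepsilon_{t,i},\qquad h_t(u)=s\sum_iI_{t,i}\varepsilon_{t,i}u_i,\qquad X=m_{T+1}.$$

Then $m_t=\mathbb E[X\mid\mathcal H_{t-1}]$ and $\|m_t\|_\infty\le2\delta\le1/(4\lambda)$. The $i$-th partial derivative of $g_t$ has size at most $\lambda\delta+s=\frac12$ if $I_{t,i}=1$, and at most $\frac14$ otherwise. So the rewards are admissible.

For $t\ge t_0$, Chebyshev's inequality gives $\mathbb EI_{t,i}\ge1-\lambda\delta$. Orthogonality of increments gives

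$$\mathbb Eh_t(X)=sb_t\sum_i\mathbb EI_{t,i},\qquad\sum_t\mathbb E\|X-m_t\|^2=\sum_ttb_t^2\sum_i\mathbb EI_{t,i}.$$

By Lemma 2, the regret is at least

$$\sum_{t=t_0}^T(sb_t-\kappa tb_t^2)\sum_i\mathbb EI_{t,i}\ge\frac{n(1-\lambda\delta)s^2}{4\kappa}\ln\frac T{t_0}.$$

Letting $T\to\infty$ and then $\delta\to0$, we obtain the lower bound

$$(1-o(1))\frac n{16\kappa}\ln T.\tag{9}$$

The choice $\kappa=\lambda$ completes the proof of Theorem 3. ∎

## E PROOF OF THEOREM 4

**(i)** The lower bound is (9) with $\kappa=\lambda/2$. For the upper bound, play the maximizer $x_t$ of $\sum_{s<t}g_s+tq$ over $\mathcal P$. This function is $t\lambda$-strongly concave, and $g_t$ is $\sigma$-Lipschitz. With $\Phi_t=\max_{\mathcal P}\big(\sum_{s\le t}g_s+tq\big)$, it follows that

$$\Phi_t\le\sum_{s\le t}g_s(x_t)+tq(x_t)+\frac{\sigma^2}{2t\lambda}\le\Phi_{t-1}+g_t(x_t)+q(x_t)+\frac{\sigma^2}{2t\lambda}.$$

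Summing over $t$ bounds the regret by $n(1+\ln T)/(8\lambda)$.

**(ii)** Let $k=\lfloor n/2\rfloor\ge n/3$ and $a=1/(4\lambda)$. Let $w=(1,-1,\dots,1,-1)$ have $2k$ nonzero entries, followed by a zero if $n$ is odd. Apply Lemma 3, with $A=1$, to

$$H(y)=-\sum_{i\le k}y_{2i-1}y_{2i}.$$

For independent uniform signs $\varepsilon_t$, set

$$g_t(u)=\lambda a^2\,\widetilde H(u/a)+\frac{\varepsilon_t}4\langle w,u\rangle .$$

The partial derivatives have size at most $\lambda a+\frac14=\frac12$, so $g_t$ is admissible. The Hessian of $\widetilde H$ is block diagonal, with blocks of size at most two whose entries are bounded by an absolute constant. Hence $g_t$ is $L_0\lambda$-smooth for an absolute constant $L_0$.

With $z=u/a$,

$$\mathbb Eg_t(u)+q(u)=\lambda a^2\Big(\widetilde H(z)-\frac12\|z\|^2\Big)\le\lambda a^2\Big(\sum_{i\le k}|z_{2i-1}z_{2i}|-\frac12\|z\|^2\Big)\le0 .$$

The learner's expected payoff in (2) is therefore at most zero. Both inequalities are equalities at $z=\pm0.9w$. By (F2), the better of these two fixed actions earns in expectation

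$$\frac{0.9\,a\cdot2k}4\,\mathbb E|S_T|\ge\frac{0.9\,k\sqrt T}{16\lambda}\ge\frac{n\sqrt T}{60\lambda}.\qquad∎$$
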